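# Scheduling Real-Time Traffic over Wireless Channels that Fade within a Period

Claude

*Autonomous unpublished manuscript*

## Abstract

The model of Hou and Kumar for real-time traffic over fading channels freezes the channel during each period. We ask whether the timely-throughputs promised by this model can still be delivered when the channel changes inside a period. We assume a fixed transmission rate, a common delay bound, knowledge of the current channel state, and the same channel distribution in every slot.

We prove that a slot-by-slot version of their joint debt-channel policy fulfills every requirement that is feasible in the frozen model, in three scenarios. In the first, clients fade independently and are redrawn independently at common instants, with any coherence time. In the second, clients have independent Gilbert–Elliott channels with a common good-state reliability and nonnegative correlation in time. In the third, channels are ON/OFF with arbitrary dependence. The policy uses no channel statistics, and outside these scenarios it still fulfills a $1-1/e$ fraction of every such requirement. We also show that, with correlated clients or different delay bounds, faster fading can make a requirement infeasible under every policy.

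## I. Introduction

Voice, video and control applications need a guaranteed number of packets to arrive before their deadlines. A wireless network must decide whether it can offer such a guarantee from a model of its channels. The distribution of channel quality is often known better than the speed at which it changes, since that speed depends on how the users move.

Hou and Kumar [1] consider an Access Point (AP) that serves real-time clients in periods of $T$ slots. The channel may change between periods, but not within one. For a fixed transmission rate and a common delay bound, they serve clients in decreasing order of debt times link reliability. Physical channels do not respect period boundaries. Neither does the Gilbert–Elliott model with exponential sojourn times that is used in the simulations of [1]. We therefore ask: *if a set of clients is feasible when the channel is frozen during each period, does it remain feasible when the same channel varies within the period?*

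There are two opposing effects. Faster fading gives a client in a fade another chance. On the other hand, a frozen channel tells the AP what will happen during the rest of the period, and this knowledge is lost. We give two-client examples in which the second effect prevails.

Our main result is that it cannot prevail when clients fade independently and are redrawn independently at common instants. This holds for any finite number of channel states, any coherence time, and any offset between fading blocks and periods. Among all such channels with a given distribution, the one in [1] thus has the smallest feasible region. Moreover, a single policy fulfills this region for all of them. We prove the same guarantee for independent Gilbert–Elliott channels that switch at unrelated times, provided that they share the good-state reliability and are nonnegatively correlated in time. We also prove it for ON/OFF channels. For independent, reversible and monotone Markov channels with more states, we prove it for the total timely-throughput only.

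Section II reviews related work, and Section III describes the model. Section IV introduces the policy and analyzes frozen channels. Section V reduces the problem to an inequality for one period. We prove this inequality for block fading in Section VI and for Markov channels in Section VII. Section VIII treats dependent channels and different delay bounds, and Section IX concludes.

## II. Related Work

Hou, Borkar, and Kumar [2] have characterized feasibility for static unreliable channels. Hou and Kumar [1] have added fading between periods and shown that the joint debt-channel policy is feasibility optimal among priority-based policies. Jaramillo, Srikant, and Ying [3] have shown that, for constant reliabilities, this ordering is optimal among all policies. Pinedo [4] has obtained the corresponding rule for exponential jobs with a common due date. Deng et al. [5] have treated general traffic patterns by a Markov decision process whose size is exponential in the number of clients. Ayesta, Erausquin, and Jacko [6] have formulated the scheduling of finite jobs over time-varying channels as a restless bandit problem.

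The closest work on our policy is that of Tsanikidis and Ghaderi [7]. They allow general Markov traffic and fading, and show that weighting links by deficit times current reliability has efficiency ratio $1/2$. Their benchmark is the region of the actual channel. Ours is the region of the frozen channel, and in our main scenarios we lose no factor. Neither guarantee implies the other.

The idea that slow variation is harmful goes back to a conjecture of Ross [8]. Bäuerle and Rolski [9] have proved a result of this kind for queues in monotone Markov environments. Bonald, Borst, and Proutière [10] have shown that infinitely slow channel variation gives conservative flow-level estimates under fair sharing. The rearrangement step in Section VII is borrowed from this literature. These works compare a queue or a fixed sharing discipline in two environments. Here the frozen system may use any policy, and the order of service depends on the channel. We know of no earlier comparison of the two feasible regions.

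## III. System Model

There are $N$ clients and one AP. Periods are numbered $k=0,1,\dots$, and each has slots $t=1,\dots,T$. At the start of period $k$, one packet arrives for each client in a set $S_k$. Undelivered packets expire at the end of the period. A shorter common delay bound simply replaces $T$.

The AP makes at most one transmission per slot. In slot $t$ of period $k$, client $n$ has reliability $p_n(k,t)$, taken from a finite subset of $[0,1]$. Each slot carries its own uniform random variable on $[0,1]$, independent of everything else. A transmission to client $n$ succeeds if this variable is at most $p_n(k,t)$. The AP sees the vector $p(k,t)$ before it transmits and learns the outcome immediately. It does not see future reliabilities.

We make two assumptions throughout.

- **(A1)** The sequence $(S_k,p(k,1),\dots,p(k,T))$, $k\ge0$, is stationary and ergodic.
- **(A2)** The distribution of $(S_k,p(k,t))$ does not depend on $t$.

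When discussing one period, we write $S$ and $p(t)$. Client $n$ requires a timely-throughput of $q_n\ge0$ packets per period. Let $d_n(k)$ be the number of its packets delivered in the first $k$ periods. Its *delivery debt* is $r_n(k)=q_nk-d_n(k)$.

**Definition 1.** A policy *fulfills* $q=[q_n]$ if $r_n(k)^+/k\to0$ in probability for every $n$. The vector $q$ is *feasible* if some policy fulfills it.

**Definition 2.** The *frozen system* is obtained by replacing $p(k,t)$ with $p(k,1)$ for all $k$ and $t$. Its set of feasible vectors is the *frozen region* $\Lambda_0$.

The frozen system is the fixed-rate, common-deadline model of [1], with (A1) in place of the Markov assumptions made there.

## IV. Scheduling Policies

Given weights $w_n\ge0$, the *payoff* of a period is the total weight of the clients whose packets are delivered.

**Definition 3.** In each slot, the *index rule* with weights $w$ serves the client with the largest $w_np_n(t)$ among those with an undelivered packet and $w_n>0$. Ties go to the smallest $n$.

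Clients of weight zero affect no payoff. We delete them in all arguments about a single period.

Our policy is the index rule with debts as weights. We update the weights at increasing intervals, so that they cannot become correlated with the channel in a harmful way.

> **Algorithm 1: Slotwise Joint Debt-Channel Policy**
>
> In each period $k$:
>
> 1. If $k$ is a perfect square, set $w_n\leftarrow r_n(k)^+$ for all $n$.
> 2. In each slot $t$, observe $p(k,t)$ and transmit by the index rule with weights $w$.

The policy takes $O(N)$ operations per slot.

### A. The Frozen Channel Case

Let $V_s(U,p)$ be the largest expected payoff obtainable in $s$ slots when the set of undelivered packets is $U$ and the reliabilities stay equal to $p$. It depends only on the coordinates $p_U=(p_n)_{n\in U}$. Let $\gamma_n$ be the number of transmissions that client $n$ needs. These variables are independent and geometric with parameters $p_n$. For $\theta\ge0$, put

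$$\Gamma_\theta=\sum_{n\in U:\;w_np_n>\theta}\gamma_n .$$

The optimality statement in part (a) below is known [3], [4]. We include a proof because we need the formula.

**Lemma 1.**

(a) The index rule attains $V_s(U,p)$, and

$$V_s(U,p)=\int_0^\infty E\{\min(s,\Gamma_\theta)\}\,d\theta. \tag{1}$$

(b) For $n\in U$, let $D_n=V_s(U,p)-V_s(U\setminus n,p)$. Then $0\le D_n\le w_n$. If $m,n\in U$ and $w_np_n\le w_mp_m$, then $D_n/w_n\le D_m/w_m$.

(c) $V_s(U,p)$ is nondecreasing in $p$.

*Proof.* (a) Suppose that a policy makes $Y_n$ transmissions of the packet of client $n$. Its expected payoff is

$$\sum_{n\in U}w_np_nE\{Y_n\}=\int_0^\infty E\Big\{\sum_{n\in U:\;w_np_n>\theta}Y_n\Big\}\,d\theta .$$

The inner sum is at most $\min(s,\Gamma_\theta)$. The index rule attains this bound for all $\theta$ simultaneously.

(b) For $p_n>0$ and an integer $j\ge0$, we have $E\{\min(\gamma_n,j)\}=P\{\gamma_n\le j\}/p_n$. Condition on the other $\gamma$'s. It follows that removing $n$ lowers the integrand of (1) by $P\{\Gamma_\theta\le s\}/p_n$ if $\theta<w_np_n$. For other $\theta$, the integrand is unchanged. Hence $D_n/w_n=g(w_np_n)$, where

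$$g(x)=\frac1x\int_0^xP\{\Gamma_\theta\le s\}\,d\theta,\qquad g(0)=0 .$$

The integrand is nondecreasing in $\theta$ and lies in $[0,1]$. So $g$ is nondecreasing and lies in $[0,1]$.

(c) We use induction on $s$. Let $p'\ge p$, and let $n$ be the client served first under $p$. Serving $n$ first under $p'$ gives

$$V_s(U,p')\ge p'_n\big[w_n+V_{s-1}(U\setminus n,p)\big]+(1-p'_n)V_{s-1}(U,p).$$

By (b), the right side is nondecreasing in $p'_n$. At $p'_n=p_n$, it equals $V_s(U,p)$. ∎

## V. A Sufficient Condition for Fulfilling the Frozen Region

Let $G(w)$ be the expected payoff of the index rule in one period of the actual system. Let

$$F(w)=E\{V_T(S,p(1))\}$$

be the optimal expected payoff in the frozen system. The next theorem adapts the quadratic drift argument of [1] to a rule that need not maximize the payoff.

**Theorem 1.** Let $0<\kappa\le1$. If $G(w)\ge\kappa F(w)$ for all $w\ge0$, then Algorithm 1 fulfills every $q\in\kappa\Lambda_0$.

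*Proof.* In the frozen system, no policy has expected payoff above $F(w)$ in any period. A policy that fulfills $q'$ has $\liminf_k E\{d_n(k)\}/k\ge q'_n$. Hence $w\cdot q'\le F(w)$ for all $q'\in\Lambda_0$. For $q\in\kappa\Lambda_0$, we therefore have $q_n\le1$ and

$$w\cdot q\le G(w)\quad\text{for all }w\ge0. \tag{2}$$

The index rule depends on $w$ only through the support of $w$ and a ranking of finitely many pairs (client, reliability). So there are finitely many rules $\pi$. Let $\mu^\pi(k)\in\{0,1\}^N$ record the deliveries that $\pi$ would make in period $k$. This sequence is stationary and ergodic, since (A1) is preserved when the independent slot variables are adjoined.

Let epoch $j$ consist of the $\ell_j=2j+1$ periods with $j^2\le k<(j+1)^2$. With $\|\cdot\|$ the Euclidean norm, put

$$\varepsilon_j=\max_\pi\Big\|\frac1{\ell_j}\sum_{k\text{ in epoch }j}\mu^\pi(k)-E\{\mu^\pi(0)\}\Big\| .$$

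By stationarity and the mean ergodic theorem, $E\{\varepsilon_j\}\to0$.

Let $w^j$ be the weights used in epoch $j$, and let $z^j$ be the vector of deliveries in that epoch. By (2), $w^j\cdot(\ell_jq-z^j)\le\|w^j\|\ell_j\varepsilon_j$. Also, $0\le w^{j+1}\le(w^j+\ell_jq-z^j)^+$. Thus

$$\|w^{j+1}\|^2\le\big(\|w^j\|+\ell_j\varepsilon_j\big)^2+N\ell_j^2 .$$

Since $w^0=0$, induction gives

$$\|w^J\|\le\sum_{j<J}\ell_j\varepsilon_j+\Big(N\sum_{j<J}\ell_j^2\Big)^{1/2}.$$

The right side has expectation $o(J^2)$. A debt changes by at most $2J+1$ during epoch $J$, so $E\{r_n(k)^+\}/k\to0$. ∎

For a frozen channel, $G=F$ by Lemma 1(a). The proof therefore also shows that

$$\Lambda_0=\{q\ge0:\ w\cdot q\le F(w)\text{ for all }w\ge0\}.$$

## VI. Block Fading with Arbitrary Coherence Time

We first study a single change of the channel. Fix the weights, a set $U$ of packets, and integers $s,u\ge0$. Let $\Phi(a,b)$ be the expected payoff of the index rule when the reliability vector is $a$ for $s$ slots and then $b$ for $u$ slots. By Lemma 1(a), $\Phi(a,a)=V_{s+u}(U,a)$.

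One would like to argue that a client with a good channel in the first stage has less use for a good channel in the second. The difficulty is that a better channel may move a client of large weight ahead of a more reliable client of small weight. The latter packet is then more likely to remain. This can increase the value of finishing the former packet quickly in the second stage. We control this effect by counting a delivery to client $n$ as a fraction $w_n/w_m$ of a delivery to client $m$.

**Lemma 2.** Fix a client $m$, and let $a_n=b_n$ for every $n$ with $w_n<w_m$. Write $\phi(x,y)$ for $\Phi(a,b)$ with $a_m=x$ and $b_m=y$. Then, for $0\le\beta<\alpha\le1$,

$$\phi(\alpha,\beta)+\phi(\beta,\alpha)\ge\phi(\alpha,\alpha)+\phi(\beta,\beta).$$

*Proof.* We may assume that $m\in U$. Let $b^y$ denote $b$ with $b_m=y$, and put

$$\Psi(W)=V_u(W,b^\alpha)-V_u(W,b^\beta).$$

By Lemma 1(c), $\Psi\ge0$. Also, $\Psi(W)=0$ if $m\notin W$. Let $U^x$ be the set of packets left after the first stage when $a_m=x$. Then $\phi(x,\alpha)-\phi(x,\beta)=E\{\Psi(U^x)\}$. So we must show that

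$$E\{\Psi(U^\beta)\}\ge E\{\Psi(U^\alpha)\}. \tag{3}$$

We first claim that, for distinct $m,n\in W$ with $w_m\beta\le w_na_n\le w_m\alpha$,

$$\Psi(W\setminus n)\ge\Big(1-\frac{w_n}{w_m}\Big)\Psi(W). \tag{4}$$

If $w_n\ge w_m$, the right side is not positive and the claim holds. Otherwise, $b_n=a_n$. Let $D_i^y=V_u(W,b^y)-V_u(W\setminus i,b^y)$. Applying Lemma 1(b) at $b^\alpha$ and at $b^\beta$ gives

$$D_n^\alpha\le\frac{w_n}{w_m}D_m^\alpha,\qquad D_n^\beta\ge\frac{w_n}{w_m}D_m^\beta .$$

Subtracting, and using $\Psi(W\setminus m)=0$, we obtain

$$\Psi(W)-\Psi(W\setminus n)=D_n^\alpha-D_n^\beta\le\frac{w_n}{w_m}\big(D_m^\alpha-D_m^\beta\big)=\frac{w_n}{w_m}\Psi(W).$$

This proves (4).

Next, let $A\subseteq U$ be the set of clients ranked ahead of $m$ in the first stage when $a_m=\alpha$. They are also served first, and in the same order, when $a_m=\beta$. Couple the two runs of the first stage until all of $A$ is delivered. If this does not happen within $s$ slots, then $U^\alpha=U^\beta$. Otherwise, condition on the number $\sigma$ of first-stage slots that remain, and put $W_0=U\setminus A$.

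In the run with $a_m=\alpha$, client $m$ is now served until it succeeds. The conditional mean of $\Psi(U^\alpha)$ is therefore exactly $(1-\alpha)^\sigma\Psi(W_0)$.

In the run with $a_m=\beta$, consider any of the remaining slots. Let $W$ and $W'$ be the sets of packets before and after it. We show that

$$E\{\Psi(W')\mid W\}\ge(1-\alpha)\Psi(W). \tag{5}$$

If $m\notin W$, both sides vanish. If $m$ is served, the left side is $(1-\beta)\Psi(W)$. Finally, suppose that $m\in W$ and another client $n$ is served. Then $w_na_n\ge w_m\beta$. Since $n\notin A$, we also have $w_na_n\le w_m\alpha$. By (4),

$$E\{\Psi(W')\mid W\}\ge\Big(1-\frac{w_na_n}{w_m}\Big)\Psi(W)\ge(1-\alpha)\Psi(W).$$

Iterating (5), the conditional mean of $\Psi(U^\beta)$ is at least $(1-\alpha)^\sigma\Psi(W_0)$. This proves (3). ∎

Lemma 2 places no condition on clients whose weight is at least $w_m$. This lets us change all the channels, provided that we do so in the right order.

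**Lemma 3.** Let the pairs $(a_n,a'_n)$ be independent across clients. Suppose that each pair is exchangeable, that is, distributed as $(a'_n,a_n)$. Then

$$E\{\Phi(a,a')\}\ge E\{V_{s+u}(U,a)\}.$$

*Proof.* Start with $b=a$. Replace $b_m$ by $a'_m$ for one client at a time, in nonincreasing order of weight. When client $m$ is treated, $b_n=a_n$ still holds for all clients of smaller weight.

Condition on the pairs of all clients other than $m$, and on the unordered pair $\{a_m,a'_m\}=\{\alpha,\beta\}$. If $\alpha=\beta$, nothing changes. Otherwise, both orders are equally likely. The replacement then changes the conditional mean of $\Phi(a,b)$ from $\frac12[\phi(\alpha,\alpha)+\phi(\beta,\beta)]$ to $\frac12[\phi(\alpha,\beta)+\phi(\beta,\alpha)]$. By Lemma 2, this is not a decrease. Hence $E\{\Phi(a,a')\}\ge E\{\Phi(a,a)\}$. ∎

We now allow each period to have an *environment*. This is a random variable that determines $S$, and that may also describe slow effects such as shadowing. Through it, the clients may be correlated in any way. The AP need not observe it, apart from $S$.

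**Theorem 2.** Suppose that the environment divides the period into blocks of consecutive slots, common to all clients, and that $p(t)$ is constant on each block. Suppose that, given the environment, the clients' channels are independent and one of the following holds:

1. For each client, the reliabilities in the different blocks are independent and identically distributed.
2. There are two blocks, and each client's two reliabilities are exchangeable.

Then $G(w)\ge F(w)$ for all $w\ge0$, and Algorithm 1 fulfills every $q\in\Lambda_0$.

*Proof.* Condition on the environment. The second case is Lemma 3.

In the first case, let $a^1,a^2,\dots$ be the reliability vectors of the blocks. We show that the index rule obtains at least $E\{V_T(U,a^1)\}$ from any fixed set $U$, for any horizon $T$. We use induction on the number of blocks. For one block, this is Lemma 1(a).

Otherwise, let the first block have $s$ slots, and let $U'$ be the set of packets left after it. This set is independent of the later blocks. By induction, their expected payoff is at least $E\{V_{T-s}(U',a^2)\}$. The total expected payoff is therefore at least $E\{\Phi(a^1,a^2)\}$, with $u=T-s$. By Lemma 3, this is at least $E\{V_T(U,a^1)\}$.

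Averaging over the environment gives $G\ge F$, and Theorem 1 applies. ∎

The first case covers independent block fading with any block length and offset, down to a new channel in every slot. The second covers blocks that are at least as long as a period but are not aligned with it, when each client follows a stationary reversible Markov chain from block to block.

A single block per period is one of the allowed patterns. Thus, for a given distribution with independent clients, *a requirement is feasible for every coherence time and offset if and only if it lies in $\Lambda_0$*.

For a particular coherence time, the region may be much larger. For example, one client that always has a packet, and whose reliability is $0$ or $1$ with equal probability, obtains $1/2$ when frozen and $1-2^{-T}$ when redrawn in every slot. We do not claim that Algorithm 1 fulfills the whole of the larger region.

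## VII. Markov Channels

We next let the clients change state at unrelated times.

**Definition 4.** A channel is *monotone Markov* if its reliability is a stationary reversible Markov chain and $P\{p_n(t+1)\ge y\mid p_n(t)=x\}$ is nondecreasing in $x$ for every $y$.

A stationary two-state, or Gilbert–Elliott, channel is monotone Markov exactly when consecutive slots are nonnegatively correlated. This always holds when it is sampled from a chain with exponential sojourn times. A stationary continuous-time birth–death chain on the ordered reliability levels also gives a monotone Markov channel when sampled.

Let $h_U(p)$ be the reliability of the client that the index rule selects from $U$, with $h_\emptyset=0$.

**Lemma 4.** Suppose that, given the environment, the channels are independent and monotone Markov. If the weights $w$ make $h_U(p)$ nondecreasing in $p$ on the set of channel states, for every $U$, then $G(w)\ge F(w)$.

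*Proof.* Condition on the environment, and let $f_n$ be the stationary distribution of client $n$. Let $U_t$ be the set of undelivered packets at the start of slot $t$. Define

$$M_t(U,x)=P\{U_t=U\mid p_U(t)=x\},\qquad \widehat M_t(U,x)=P\{U_{t+1}=U\mid p_U(t)=x\}.$$

Note that we condition only on the channels of the clients in $U$.

We claim that both functions are nonincreasing in $x$. The function $M_1(U,\cdot)$ is constant. By independence of the clients,

$$\begin{aligned}
\widehat M_t(U,x)={}&M_t(U,x)\,[1-h_U(x)]\\
&+\sum_{n\notin U}\sum_y f_n(y)\,y\,M_t\big(U\cup n,(x,y)\big)\,\chi_n(x,y),
\end{aligned}$$

where $\chi_n(x,y)$ indicates that client $n$, with reliability $y$, is ranked ahead of all of $U$. If $M_t$ is nonincreasing, then every factor is nonnegative and nonincreasing in $x$. So $\widehat M_t$ is nonincreasing.

Given $p_U(t)$, the vector $p_U(t+1)$ is independent of $U_{t+1}$. Hence

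$$M_{t+1}(U,x)=E\{\widehat M_t(U,p_U(t))\mid p_U(t+1)=x\}.$$

By reversibility, this applies a monotone kernel to each coordinate separately. So $M_{t+1}$ is nonincreasing, and the claim follows by induction.

The same conditional independence shows that, for $t<T$,

$$\begin{aligned}
&E\{V_{T-t}(U_{t+1},p(t+1))-V_{T-t}(U_{t+1},p(t))\}\\
&\quad=\sum_UE\Big\{\widehat M_t(U,p_U(t))\big[V_{T-t}(U,p(t+1))-V_{T-t}(U,p(t))\big]\Big\}.
\end{aligned}\tag{6}$$

In each bracket, pass from $p(t)$ to $p(t+1)$ one coordinate at a time. When coordinate $n$ is changed, condition on the other channels. The resulting term has the form $E\{\rho(X)[v(X')-v(X)]\}$, where $(X,X')=(p_n(t),p_n(t+1))$. Here $\rho$ is nonincreasing by the claim, and $v$ is nondecreasing by Lemma 1(c). The pair is exchangeable by reversibility, so the term equals

$$\tfrac12E\big\{[\rho(X)-\rho(X')][v(X')-v(X)]\big\}\ge0 .$$

Thus (6) is nonnegative.

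Finally, let $H_t$ be the expected payoff of the index rule when the channel evolves normally up to slot $t$ and is then frozen. By Lemma 1(a), $H_{t+1}-H_t$ is the left side of (6). Therefore $G(w)=H_T\ge H_1=F(w)$. ∎

**Theorem 3.** Suppose that, given the environment, the channels are independent and monotone Markov.

(a) If each client $n$ has two reliabilities $p_n^{\rm bad}\le p^{\rm good}$, with $p^{\rm good}$ common to all clients, then Algorithm 1 fulfills every $q\in\Lambda_0$.

(b) For any number of states, always serving the most reliable waiting client gives a total timely-throughput of at least $\sum_nq_n$, for every $q\in\Lambda_0$.

*Proof.* (a) Fix any weights, and move one client from its bad state to its good state. If it is now selected from $U$, then $h_U$ takes its largest possible value, $p^{\rm good}$. If it is not selected, then the selected client has not changed. So $h_U$ is nondecreasing, and Lemma 4 and Theorem 1 apply.

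(b) With all weights equal to $1$, we have $h_U(p)=\max_{n\in U}p_n$, which is nondecreasing. Hence $G(w)\ge F(w)\ge\sum_nq_n$. By the ergodic theorem, $G(w)$ is the total timely-throughput of the rule. ∎

Part (a) covers independent channels of the kind simulated in [1], with reliabilities of 100% and 20%, whatever the mean sojourn times of the clients.

## VIII. Dependent Channels and Heterogeneous Delay Bounds

We now assume only (A1) and (A2) about the dependence between clients and between slots.

### A. ON/OFF Channels

**Theorem 4.** If each client has only one nonzero reliability, then Algorithm 1 fulfills every $q\in\Lambda_0$.

*Proof.* Let $\gamma_n$ be the number of transmissions in ON slots that client $n$ needs. These geometric variables may be drawn in advance, independently of the channel and the arrivals.

Let $A=\{n\in S:w_np_n(t)>\theta\}$. If $\sum_{n\in A}\gamma_n\ge t$, then some packet of $A$ is undelivered at the start of slot $t$. The index of the client served in that slot then exceeds $\theta$. By (A2), this sum is distributed as the variable $\Gamma_\theta$ for $(S,p(1))$. The expected payoff of a slot is the expected index served, so it is at least $\int_0^\infty P\{\Gamma_\theta\ge t\}\,d\theta$. Summing over $t$ and using (1) gives $G\ge F$. Now apply Theorem 1. ∎

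### B. General Channels

The first part of the next theorem uses the standard recursion for greedy algorithms. Compare the analysis of greedy allocation under random input by Goel and Mehta [11].

**Theorem 5.** For every channel satisfying (A1) and (A2), $G(w)\ge(1-1/e)F(w)$ for all $w\ge0$. Hence Algorithm 1 fulfills every $q\in(1-1/e)\Lambda_0$. The constant in the payoff inequality cannot be improved.

*Proof.* For every $U\subseteq S$ and every $p$,

$$V_T(S,p)\le\sum_{n\in S\setminus U}w_n+T\max_{n\in U}w_np_n,$$

where an empty maximum is $0$. Let $G_t$ be the expected payoff of the first $t$ slots. Take $p=p(t)$, and let $U$ be the set of undelivered packets at the start of slot $t$. By (A2), we obtain $F(w)\le G_{t-1}+T(G_t-G_{t-1})$. It follows that $F(w)-G_T\le(1-1/T)^TF(w)\le F(w)/e$.

For the last statement, choose integers $J,B\ge2$, and let $T\ge B^J$ be a multiple of $J!$. There are $B^J$ clients, each with a packet and with weight $1$. In channel state $j\in\{1,\dots,J\}$, the first $B^j$ clients have reliability $B^j/T$ and the others have reliability $0$. This state has probability $f_j=B^{-j}$. State $0$ has the remaining probability, and all its reliabilities vanish.

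When frozen in state $j$, the system delivers the smaller of $B^j$ and a binomial variable with mean $B^j$. The expectation of this is at least $B^j-B^{j/2}$. So

$$F(w)\ge J(1-B^{-1/2}).$$

Let $I$ be the smallest integer with $\sum_{i=1}^I1/(J-i+1)\ge1$. Then $I/J\to1-1/e$ as $J\to\infty$. Divide the period into phases $i=1,\dots,I$ of lengths $T/(J-i+1)$, truncating the last. Independently in each period, draw $C$ with distribution $f$. In each slot of phase $i$, choose the state as follows.

- If $C<i$, the state is $C$.
- If $C>i$, the state is $i$.
- If $C=i$, the state is $j>i$ with probability $f_j/f_i$, and is $i$ otherwise, independently across slots.

The state of every slot has distribution $f$, so (A2) holds.

The delivered clients always form an initial segment. Suppose that $1\le C=i\le I$. At most $B^{i-1}$ packets are delivered before phase $i$. The number delivered during phase $i$ is at most a binomial variable $Y$ with success probability at most $(J-i+1)B^i/T$, and hence with mean at most $B^i$. After phase $i$, only the first $B^i$ clients can be reached. The total is thus at most $B^{i-1}+\max(B^i,Y)$, whose mean is at most $B^{i-1}+B^i+B^{i/2}$.

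If $C>I$, at most $B^I$ packets are delivered. Therefore

$$G(w)\le I(1+2B^{-1/2})+1 .$$

Letting $B$ and $J$ grow gives $\limsup G(w)/F(w)\le1-1/e$. ∎

This construction concerns the index rule with fixed weights. It does not show that $1-1/e$ is the largest fraction of $\Lambda_0$ that some policy can guarantee.

### C. Examples in which Faster Fading Hurts

That largest fraction is nevertheless less than one. In both examples below, $T=2$, both clients always have a packet, and the channel is redrawn independently in every slot.

**Example 1 (correlated clients).** Let $(p_1,p_2)$ equal $(\frac12,\frac12)$ or $(\frac14,0)$ with equal probability. In the frozen system, giving priority to client 1 fulfills $q=(\frac{19}{32},\frac18)$. With $w=(4,3)$, we have $w\cdot q=\frac{88}{32}$.

In the actual system, the last slot is worth $\frac32$ if client 1 is waiting, and $\frac34$ if only client 2 is waiting. If the first slot has state $(\frac12,\frac12)$, serving client 1 gives a total of $\frac{25}8$, and serving client 2 gives $3$. If it has state $(\frac14,0)$, the best choice is client 1, which gives $\frac{37}{16}$. No policy therefore has expected payoff above $\frac{87}{32}$, and $q$ is infeasible. All hypotheses of Theorems 2 and 3(a) hold, except independence between the clients. □

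**Example 2 (different delay bounds).** Client 1 has delay bound 2, and its reliability is $1$ or $\frac34$ with equal probability. Client 2 has delay bound 1 and reliability $1$. In the frozen system, serve client 2 in the first slot exactly when $p_1=1$, and use all other slots for client 1. This fulfills $q=(\frac{31}{32},\frac12)$. With $w=(8,1)$, we have $w\cdot q=\frac{33}4$.

In the actual system, serving client 2 first gives at most $1+8\cdot\frac78=8$. Any other choice loses client 2 and also gives at most $8$. So $q$ is infeasible. All hypotheses of Theorems 2 and 3(a) hold, except the common delay bound. □

## IX. Conclusion

We have examined the assumption that the channel stays fixed during a period. For a fixed rate and a common delay bound, it is conservative for independent block fading with common block boundaries. It is also conservative for independent, nonnegatively correlated Gilbert–Elliott channels with a common good state, and for ON/OFF channels. In these scenarios, clients admitted under the frozen model are fulfilled by a policy that does not know how fast the channel changes. With correlated clients or different delay bounds, the assumption can be optimistic.

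Two questions remain open. The first is whether all of $\Lambda_0$ stays feasible for arbitrary independent channels, in particular for channels with many states that change at unrelated times. The second is the largest fraction of $\Lambda_0$ that is always feasible for dependent channels with a common delay bound. By Theorem 5 and Example 1, it lies between $1-1/e$ and $87/88$.
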